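\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{protocol}{Protocol}
\newtheorem{procedure}{Procedure}

\newcommand{\Rat}{\operatorname{Rat}}

\begin{document}
\title{Multi-Party Negotiation with Ordinal Preferences:\\ How Close Can Perfect-Information Protocols Get to the Rational Compromise?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When two parties rank a finite set of outcomes, a simple exchange of offers leads in sub-game perfect equilibrium to a Rational Compromise. This is an outcome that minimizes the largest concession, where the concession of a party is the number of outcomes that she prefers to the agreement. We determine how much of this survives with $n$ parties, for strict preferences and finite protocols of perfect information without lotteries or transfers. Let $m$ be the number of outcomes, and let $c$ be the largest concession at a Rational Compromise. We construct a protocol whose equilibrium result under full information is Pareto optimal and makes no party concede more than $\min\{(n-1)c,\,m-\lceil m/n\rceil\}$. No protocol improves this bound, for any $n$, $m$ or $c$. In particular, exact implementation is impossible once $n,m\ge3$. Nevertheless, for fixed $n$ our protocol returns an exact Rational Compromise at a fraction of the preference profiles that tends to one as $m$ grows. A second protocol attains the same worst-case bound with $O(n^32^n\log^2m)$ bits of communication. For two parties, $\Theta(\log m)$ bits are necessary and sufficient to reach an exact Rational Compromise. Both protocols also give optimal maxmin guarantees to parties who know only their own preferences.
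\end{abstract}

\section{Introduction}
A bargaining rule says which agreement the parties ought to reach, and a negotiation protocol says which moves they may make. Self-interested agents cannot be expected to obey a rule, so one looks for a protocol that leads them to its recommendation.

With ordinal preferences over $m$ outcomes, a central rule is the \textit{Rational Compromise} ($RC$), also called fallback bargaining~\cite{brams,kibris}. Say that a party \textit{concedes} the outcomes that she prefers to the agreement. The $RC$ rule makes the largest concession as small as possible, and we denote this optimal value at a preference profile $P$ by $c(P)$. Erlich, Hazon and Kraus~\cite{erlich} proved that for two parties, the Sub-game Perfect Equilibrium (SPE) result of Anbarci's protocol of alternating offers and vetoes~\cite{anbarci93} is always an $RC$ outcome. They proposed the multi-party setting as future work.

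The rule is defined for any number $n$ of parties, but there are many ways to extend the protocol, and the failure of one says little about the others. We therefore study all finite protocols of perfect information at once. As in~\cite{erlich}, preferences are strict, and there are no lotteries or payments. Voting by veto keeps every concession at most $m-\lceil m/n\rceil$, but this bound is of no help in finding an outcome that everyone ranks near the top. To the best of our knowledge, no protocol for three or more parties was known to bound the concessions by a function of $n$ and $c(P)$ alone.

We make three contributions. First, we find the best possible guarantee. We construct a protocol whose SPE result is Pareto optimal and makes every party concede at most
\[
\min\bigl\{(n-1)\,c(P),\; m-\lceil m/n\rceil\bigr\}
\]
outcomes (Theorem~\ref{thm:main}), and we prove that this cannot be improved for any values of the parameters (Theorem~\ref{thm:lower}). The exact implementation of~\cite{erlich} is thus the case $n=2$ of a general bound, and it is impossible whenever $n,m\ge3$. We also determine exactly which vectors of party-specific factors can replace $n-1$ (Theorem~\ref{thm:unequal}).

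Second, we show that the loss is exceptional. For fixed $n$ and $m\to\infty$, the same protocol returns an exact $RC$ outcome at all but a vanishing fraction of the profiles (Theorem~\ref{thm:almost}).

Third, we show that a small group needs very little communication. A second protocol has the optimal worst-case guarantee and uses $O(n^32^n\log^2m)$ bits (Theorem~\ref{thm:short}). For two parties it reaches an $RC$ outcome with $O(\log m)$ bits, whereas alternating offers and vetoes may take $m$ rounds. This matters in multi-issue negotiation, where $m$ is exponential in the number of issues.

These results assume that the parties know each other's preferences. Both protocols also give optimal maxmin guarantees to parties who do not (Theorem~\ref{thm:maxmin}).

\section{Related Work}
The $RC$ rule and its variants were studied as cooperative solutions by Sprumont~\cite{sprumont}, Brams and Kilgour~\cite{brams}, and K{\i}br{\i}s and Sertel~\cite{kibris}. The closest works to ours give it a non-cooperative foundation for two parties. Anbarci~\cite{anbarci93,anbarci06} introduced and solved the protocol of alternating offers and vetoes, and Erlich et al.~\cite{erlich} connected it to $RC$ and found its maxmin strategies. Following the study of shortlisting by de Clippel et al.~\cite{declippel}, Barber\`a and Coelho~\cite{barbera} implemented the compromise set by mechanisms in which two parties determine the size of a shortlist and who proposes it. These have few stages, but naming a shortlist can take $\Omega(m)$ bits. Echenique and N\'u\~nez~\cite{echenique} recently implemented a two-party compromise over a continuum of outcomes, where concessions are evaluated by a measure.

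For more parties, the classical protocol is voting by veto~\cite{mueller,moulin}. Its worst-case guarantee is known to be optimal; see Bogomolnaia et al.~\cite{bogomolnaia}. Pavloff et al.~\cite{pavloff} compare its equilibrium with the Borda winner. We keep the guarantee of voting by veto and add an optimal guarantee relative to the best compromise at the given profile.

Herrero and Srivastava~\cite{herrero} give general conditions for implementation by backward induction. Horan~\cite{horan} characterizes implementation by majority agendas, and we share with that line of work the view of a game tree as an expression that is evaluated at several profiles at once. Asking each party to announce a whole profile is a standard device of implementation theory~\cite{maskin,moore}. The general mechanisms of that theory use simultaneous moves, and our lower bound does not apply to them.

Kalai et al.~\cite{kalai} use bidding to obtain Pareto optimal two-party agreements with little communication, with rank guarantees that are proportional to $m$. The selection subroutine of our short protocol (Lemma~\ref{lem:select}) comes from circuit complexity. It combines the game of Karchmer and Wigderson~\cite{karchmer}, the sorting network of Ajtai et al.~\cite{aks}, and the multi-party binary search used by Kozachinskiy and Podolskii~\cite{kozachinskiy}.

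\section{Negotiation Protocols}
There are $n\ge2$ parties, $1,\dots,n$, and a set $O$ of $m\ge2$ outcomes. A \textit{profile} $P$ gives each party $i$ a strict linear order $\succ_i$ on $O$, and $\succeq_i$ also allows equality. We write ``at $P$'' when the profile needs to be specified. An outcome $o'$ \textit{dominates} $o$ if $o'\succeq_i o$ for all $i$. An outcome is \textit{Pareto optimal} if no other outcome dominates it.

\begin{definition}
Let $U_i(o,P)=\{u\in O: u\succ_i o \text{ at } P\}$. The \textit{concession} of party $i$ at $o$ is $|U_i(o,P)|$. Let
\[
c(P)=\min_{o\in O}\max_i |U_i(o,P)|,
\]
and let $RC(P)$ be the set of outcomes that attain the minimum.
\end{definition}

Every outcome in $RC(P)$ is Pareto optimal, since moving to a different outcome that dominates it would reduce all concessions. Throughout, let
\[
v=\lceil m/n\rceil-1, \qquad B(c)=\min\{(n-1)c,\;m-1-v\}.
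\]
Since $nv<m\le n(v+1)$, for integers $c\ge0$ we have
\begin{equation}\label{eq:B}
B(c)=(n-1)c \ \text{ if } c\le v, \qquad B(c)=m-1-v \ \text{ if } c>v.
\end{equation}
We also fix integers $v_1,\dots,v_n\ge v$ with sum $m-1$, the \textit{veto numbers}.

\begin{definition}
A \textit{protocol} is a finite rooted tree in which each inner node belongs to a party and each leaf is labeled by an outcome. Starting at the root, the owner of the current node publicly chooses a child, until a leaf is reached. A choice among $r$ children costs $\lceil\log_2r\rceil$ bits, and the \textit{length} of the protocol is the largest total cost of a play.
\end{definition}

A protocol does not depend on the true profile. Since preferences are strict, all SPEs of a protocol $\Gamma$ at a profile $P$ lead to the same outcome $\Gamma(P)$, which we call its \textit{result}. The result of a leaf is its label, and the result of an inner node is its owner's favorite among the results of its children.

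We identify an outcome with a one-leaf protocol. In the protocol $g\vee_i h$, party $i$ chooses whether $g$ or $h$ is played. Replacing $g$ by $g\vee_i u$, for an outcome $u$, is called \textit{adding the option} $(i,u)$. The \textit{ratification} of an outcome $x$ with fallback protocols $s_1,\dots,s_n$ is
\[
\Rat(x;s_1,\dots,s_n)=s_1\vee_1\bigl(s_2\vee_2(\cdots(s_n\vee_n x)\cdots)\bigr).
\]
That is, the parties are asked in turn to accept $x$, and if $l$ is the first to refuse then $s_l$ is played. We begin with three simple tools.

\begin{lemma}\label{lem:rat}
Let $y$ be the result of $\Rat(x;s_1,\dots,s_n)$ at $P$. If $x\succeq_l s_l(P)$ for all $l$, then $y=x$. Otherwise, $y=s_l(P)$ for some $l$.
\end{lemma}
\begin{proof}
Evaluate the expression from the inside. In the first case the value remains $x$ at each node. In the second case it is replaced by some $s_l(P)$, and can afterwards be replaced only by the result of another fallback.
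\end{proof}

\begin{lemma}\label{lem:secure}
Suppose that $\Gamma$ consists of an initial phase, each end of which is followed by a protocol. Suppose that party $i$ has a strategy in this phase such that, whatever the others do, the protocol $g$ that follows satisfies $|U_i(g(P),P)|\le b$. Then $|U_i(\Gamma(P),P)|\le b$.
\end{lemma}
\begin{proof}
Use backward induction over the nodes of the phase that are consistent with the strategy. At a node of $i$, the result is at least as good for her as that of the prescribed child. At any other node it is the result of some child, and all children satisfy the bound.
\end{proof}

Let $\Gamma^+$ be the protocol in which party $1$ makes an \textit{opening offer} $x\in O$, and then $\Rat(x;\Gamma,\dots,\Gamma)$ is played.

\begin{lemma}\label{lem:open}
$\Gamma^+(P)$ is Pareto optimal and dominates $\Gamma(P)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:rat}, an offer $x$ leads to $x$ if $x$ dominates $\Gamma(P)$, and to $\Gamma(P)$ otherwise. So $\Gamma^+(P)$ is party $1$'s favorite among the outcomes that dominate $\Gamma(P)$. A different outcome that dominated $\Gamma^+(P)$ would be in this set and would be better for party $1$.
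\end{proof}

We next show what no protocol can do. Let $D_1,\dots,D_n\subseteq O$ be disjoint sets, none of which equals their union $T$. For each $i$ define a profile $Q^i$ as follows. Everyone ranks $O\setminus T$ last. Party $i$ ranks $T\setminus D_i$ above $D_i$, and all other parties rank $D_i$ above $T\setminus D_i$. Within each of these three blocks, all parties follow one fixed order. The first outcome of $T\setminus D_i$ shows that $c(Q^i)\le|D_i|$.

\begin{lemma}\label{lem:lower}
If a protocol $\Gamma$ has a leaf in $T$, then $\Gamma(Q^i)\in D_i$ for some $i$. Consequently, for every protocol there is a party $i$ who concedes at least $|T|-|D_i|$ outcomes in its result at $Q^i$.
\end{lemma}
\begin{proof}
A protocol with a leaf in $T$ has its result in $T$ at every $Q^i$, since everyone ranks $T$ first. We prove the first claim by induction on the tree. It is clear for a leaf. Let the root belong to party $k$. Children with no leaf in $T$ are never chosen, so we ignore them. Suppose that some child $g$ has $g(Q^i)\in D_i$ for some $i\ne k$. Since $k$ ranks $D_i$ first at $Q^i$, we get $\Gamma(Q^i)\in D_i$. Otherwise, by induction every child $g$ has $g(Q^k)\in D_k$, and so $\Gamma(Q^k)\in D_k$.

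The second claim follows, because if there is no leaf in $T$ then every concession is at least $|T|$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every protocol $\Gamma$ and every integer $c\ge0$, there is a profile $P$ with $c(P)\le c$ at which some party concedes at least $B(c)$ outcomes in $\Gamma(P)$. In particular, if $n,m\ge3$ then no protocol has $\Gamma(P)\in RC(P)$ for all $P$.
\end{theorem}
\begin{proof}
The case $c=0$ is trivial. If $0<nc\le m$, apply Lemma~\ref{lem:lower} to sets of size $c$, and obtain a concession of at least $(n-1)c$. If $nc>m$, apply it to a partition of $O$ into $n$ possibly empty sets of size at most $\lceil m/n\rceil\le c$, and obtain a concession of at least $m-\lceil m/n\rceil$. Finally, $B(1)\ge2$ when $n,m\ge3$.
\end{proof}

\section{Full Information}
We now match the lower bound. Each party may claim what the profile is, and the claims are turned into a protocol, called the \textit{draft}, which is then played. We do not try to find out who told the truth. Instead, we make the result of the draft good for each claimant \textit{at the profile that she claimed}. By Lemma~\ref{lem:secure}, this suffices.

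The claimants are served one by one. For each party $i$ we keep a set $X_i$ of outcomes that may not be given to her as options, since she might take them at a profile that was claimed earlier. The difficulty is to keep these sets small. If we simply added all outcomes that $i$ prefers to the result at the newly claimed profile, $X_i$ could become almost all of $O$. The key observation is that many tempting options also provide many threats, and with enough threats the claimant's compromise can be ratified exactly.

In what follows, all unspecified choices are made by a fixed rule.

\begin{procedure}[\textsc{Drafting}]\label{proc:draft}
The input is a profile $P^j$ and an outcome $x_j$ for each of the parties $j=1,\dots,q$. Start with any outcome as the draft $g$, and with $X_1=\dots=X_n=\emptyset$. For $j=1,\dots,q$:
\begin{enumerate}
\item If $X_j\ne O$, let $a$ be $j$'s favorite in $O\setminus X_j$ at $P^j$, and set $g\leftarrow g\vee_j a$.
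\item Call a protocol $s$ \textit{safe} if $s(P^k)$ dominates $g(P^k)$ at $P^k$ for every $k<j$. Call it an \textit{$l$-threat} if it is safe and $x_j\succeq_l s(P^j)$ at $P^j$.
\item If there is an $l$-threat $s_l$ for every party $l$, set $g\leftarrow\Rat(x_j;s_1,\dots,s_n)$, and set $X_i\leftarrow X_i\cup U_i(x_j,P^j)$ for every $i$.
\item Otherwise, take one party $l$ for whom there is no $l$-threat, and set $X_i\leftarrow X_i\cup U_l(x_j,P^j)$ for every $i$.
\end{enumerate}
\end{procedure}

\begin{protocol}[\textsc{Claims Protocol}]\label{prot:claims}
The protocol is $\Pi=\Pi_0^+$, where $\Pi_0$ is as follows.
\begin{enumerate}
\item Each party $i$ in turn either \textit{claims} a profile $P^i$ with $c(P^i)\le v$, or \textit{passes} and names a set $V_i$ of at most $v_i$ outcomes.
\item Write $c_j=c(P^j)$, and renumber the parties so that the claimants are $1,\dots,q$ and $c_1\le\dots\le c_q$. Choose $x_j\in RC(P^j)$ and run Procedure~\ref{proc:draft}.
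\item For $j=q+1,\dots,n$, choose $u_j\notin X_j\cup V_{q+1}\cup\dots\cup V_n$ and set $g\leftarrow g\vee_j u_j$.
\item The draft $g$ is played.
\end{enumerate}
\end{protocol}

Iteration $k$ of the procedure adds at most $c_k\le v_k$ outcomes to each $X_i$. Since the veto numbers sum to $m-1$, the outcomes $u_j$ exist.

\begin{example}
Let $n=3$ and $m=4$. Suppose that each party $j$ claims the profile $Q^j$ for $D_i=\{o_i\}$. Everyone ranks $o_4$ last, and the rest is as follows.
\[
\begin{array}{c|c|c|c}
 & \text{party } j & \text{the other parties} & x_j\\ \hline
Q^1 & o_2\succ o_3\succ o_1 & o_1\succ o_2\succ o_3 & o_2\\
Q^2 & o_1\succ o_3\succ o_2 & o_2\succ o_1\succ o_3 & o_1\\
Q^3 & o_1\succ o_2\succ o_3 & o_3\succ o_1\succ o_2 & o_1
\end{array}
\]
In the first iteration we may take $o_2$ as every threat. The draft then always yields $o_2$, and $X_2=X_3=\{o_1\}$. In the second iteration party $2$ receives the option $o_3$, which she takes at $Q^2$ but not at $Q^1$. This draft is a threat for every party. After the ratification of $o_1$ is added, the results are $o_2$ at $Q^1$ and $o_1$ at $Q^2$, and $X_3=\{o_1,o_2\}$. In the third iteration party $3$ receives the option $o_3$. By Lemma~\ref{lem:lower} every safe protocol has result $o_3$ at $Q^3$, so there is no $1$-threat. At $Q^3$ party $3$ concedes $c_1+c_2=2$ outcomes.
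\end{example}

The following lemma holds for any input to the procedure. Let $Y_k$ be the set $X_k$ at the start of iteration $k$. It is a union of sets of the form $U_l(x_r,P^r)$, one for each $r<k$.

\begin{lemma}\label{lem:draft}
For every $k\le q$, the following hold from the end of iteration $k$ onward.
\begin{enumerate}
\item[(a)] The result $g(P^k)$ changes only to outcomes that dominate it at $P^k$.
\item[(b)] $U_i(g(P^k),P^k)\subseteq X_i$ for every party $i$.
\item[(c)] $U_k(g(P^k),P^k)$ is contained in $U_k(x_k,P^k)$ or in $Y_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the iterations. Consider iteration $j$, and first let $k<j$. By (b), adding an option $(i,u)$ with $u\notin X_i$ does not change the result at $P^k$. In particular, step 1 does not change it. If step 3 is applied, then by Lemma~\ref{lem:rat} either the new result at $P^k$ is some $s_l(P^k)$, or it is $x_j$ and $x_j\succeq_l s_l(P^k)\succeq_l g(P^k)$ for all $l$. In both cases it dominates the old result. This proves (a). The sets $U_i(g(P^k),P^k)$ can therefore only shrink, so (b) and (c) are preserved.

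It remains to establish (b) and (c) for $k=j$. If step 3 is applied, the new result at $P^j$ is $x_j$ by Lemma~\ref{lem:rat}, and both hold. Suppose that step 4 is applied with party $l$, and let $y=g(P^j)$. Step 1 ensures that $U_j(y,P^j)\subseteq Y_j$, which is (c). For (b), take any party $i$ and any $u\in U_i(y,P^j)$ that is not in $X_i$ before the update. The protocol $g\vee_i u$ is safe, and its result at $P^j$ is $u$. It is not an $l$-threat, so $u\in U_l(x_j,P^j)$. Hence $u$ is added to $X_i$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
At every profile $P$, the result $\Pi(P)$ is Pareto optimal, and every party concedes at most
$B(c(P))=\min\{(n-1)c(P),\,m-\lceil m/n\rceil\}$ outcomes.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:secure} and~\ref{lem:open}, it is enough to give each party a strategy that secures the bound in $\Pi_0$. Let $c=c(P)$.

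If $c\le v$, she claims $P$. Let $k$ be her number after the renumbering. Whatever the others announce, $|Y_k|\le c_1+\dots+c_{k-1}\le(n-1)c$ and $|U_k(x_k,P)|\le c$. By Lemma~\ref{lem:draft}(c), she concedes at most $(n-1)c$ outcomes in $g(P)$ at the end of the procedure. By Lemma~\ref{lem:draft}(b), the options of the passing parties do not change $g(P)$.

If $c>v$, she passes, names her $v$ worst outcomes, and takes her option if it is reached. The final draft begins with the options of the passing parties, and none of these is in the set that she named. So the play ends with an outcome at which she concedes at most $m-1-v$.

By~\eqref{eq:B}, she secures $B(c)$ in both cases.
\end{proof}

The only safe protocols whose availability was used in Lemma~\ref{lem:draft} are $g\vee_i u$ with $u\notin X_i$. Theorem~\ref{thm:main} therefore remains true if the search for threats is restricted to them. In that variant every play has $O(n^2)$ moves, and the draft, stored with shared subtrees, is computed from the announcements in time polynomial in $n$ and $m$. The unrestricted search is used for our next result.

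\subsection{Properties}
We first show that $\Pi$ almost always finds an exact compromise. The profiles of Lemma~\ref{lem:lower} contain blocks that all parties rank consecutively. At a typical profile, in contrast, options can turn any difference between two results into a large one.

\begin{definition}
Let $e$ be party $1$'s worst outcome at $P$, and let $c=c(P)$. The profile $P$ is \textit{regular} if the following hold.
\begin{enumerate}
\item[(R1)] $c\le v$.
\item[(R2)] For all outcomes $a\ne b$ and $o\ne e$, there is a sequence of options whose addition to $a$ gives the result $o$ at $P$, and whose addition to $b$ gives the result $e$ at $P$.
\item[(R3)] If no concession at an outcome $y$ exceeds $nc$, then for every party $i$ there is an outcome that all other parties prefer to $y$, and at which $i$ concedes more than $nc$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:random}
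For fixed $n\ge3$, the fraction of profiles that are regular tends to $1$ as $m\to\infty$.
\end{lemma}
The proof is in the Appendix. Condition (R2) lets us control the result at $P$ without affecting the results at other profiles.

\begin{lemma}\label{lem:separate}
Let $P$ satisfy (R2), and let $K$ be a set of profiles with $P\notin K$. There are protocols $t_o$, $o\in O$, such that $t_o(P)=o$, and for every $Q\in K$ the result $t_o(Q)$ does not depend on $o$.
\end{lemma}
\begin{proof}
We use induction on $|K|$. For $K=\emptyset$ take $t_o=o$. Suppose that we have the protocols for $K$, and let $Q\ne P$ be a further profile. We first find protocols $s,s'$ whose results agree on $K\cup\{Q\}$ and differ at $P$. Let $\pi(o)=t_o(Q)$. In each of the following cases, agreement on $K$ is immediate.
\begin{itemize}
\item If $\pi(a)=\pi(b)$ for some $a\ne b$, take $t_a$ and $t_b$.
\item If some party $i$ has $a\succ_i b$ at $P$ and $\pi(b)\succ_i\pi(a)$ at $Q$, take $t_a\vee_i t_b$ and $t_b$. Both give $\pi(b)$ at $Q$, and they give $a$ and $b$ at $P$.
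\item Otherwise, $\pi$ is a permutation that carries $P$ to $Q$, so it is not the identity. Let $u$ be party $1$'s worst outcome at $P$ among those that $\pi$ moves, and let $w=\pi^{-1}(u)$. Then $w\succ_1u$ at $P$, and hence $u\succ_1\pi(u)$ at $Q$. Take $t_u\vee_1u$ and $t_w\vee_1u$. Both give $u$ at $Q$, and they give $u$ and $w$ at $P$.
\end{itemize}
By (R2), for every $a\ne e$ we can add the same options to $s$ and $s'$ and obtain protocols $s_a,s'_a$ with $s_a(P)=a$ and $s'_a(P)=e$. These two still agree on $K\cup\{Q\}$. In the new protocol $t_o$, party $1$ chooses some $a\ne e$. Then $s_a$ is played if $a=o$, and $s'_a$ is played otherwise. At a profile in $K\cup\{Q\}$, the results available to her do not depend on $o$. At $P$ the result is $o$, since $e$ is her worst outcome.
\end{proof}

\begin{theorem}\label{thm:almost}
If $P$ is regular then $\Pi(P)\in RC(P)$. For every fixed $n\ge2$, the fraction of profiles with $\Pi(P)\in RC(P)$ tends to $1$ as $m\to\infty$.
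\end{theorem}
\begin{proof}
The second statement follows from the first and Lemma~\ref{lem:random} if $n\ge3$, and from Theorem~\ref{thm:main} if $n=2$. Let $P$ be regular and let $c=c(P)$. By (R1), any party may claim $P$. Suppose that someone does, and let $j$ be the first claimant with $P^j=P$. We show that iteration $j$ applies step 3. Then $g(P)=x_j$, and this remains so in the final draft, by Lemma~\ref{lem:draft}(a),(b) and the Pareto optimality of $x_j$. Thus every party can secure a concession of at most $c$, and Lemmas~\ref{lem:secure} and~\ref{lem:open} complete the proof.

Let $g$ be the draft after step 1 of iteration $j$, and let $y=g(P)$. We first find a safe protocol $h$ and a party $i$ with $|U_i(h(P),P)|>nc$. If some concession at $y$ exceeds $nc$, take $h=g$.

Otherwise, apply Lemma~\ref{lem:separate} to $K=\{P^1,\dots,P^{j-1}\}$, and let $b_k$ be the common result of the protocols $t_o$ at $P^k$. For every $k<j$ such that $b_k$ does not dominate $g(P^k)$ at $P^k$, mark one party who prefers $g(P^k)$ to $b_k$ there. Since $j-1<n$, some party $i$ is unmarked. Let $o$ be the outcome given by (R3) for $y$ and $i$. In the protocol $h$, the parties other than $i$ are asked in turn whether to switch to $g$, and $t_o$ is played if none does. At $P^k$ the result is $g(P^k)$ or $b_k$, and it is $g(P^k)$ if a party was marked for $k$. So $h$ is safe. At $P$ all these parties prefer $o$ to $y$, so $h(P)=o$, as required.

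Now $|X_i|\le(n-1)c$, so for every party $l$ there is an outcome
\[
u\in U_i(h(P),P)\setminus\bigl(X_i\cup U_l(x_j,P)\bigr).
\]
At every earlier $P^k$ we have $h(P^k)\succeq_i g(P^k)\succeq_i u$, so $h\vee_i u$ is safe. Its result at $P$ is $u$, and $x_j\succeq_l u$. It is therefore an $l$-threat.
\end{proof}

One may wish to protect some parties more than others. The possible trade-offs have an exact description.

\begin{theorem}\label{thm:unequal}
For real numbers $\alpha_1,\dots,\alpha_n\ge0$, the following are equivalent.
\begin{enumerate}
\item For every $m$ there is a protocol $\Gamma$ with $|U_i(\Gamma(P),P)|\le\alpha_i\,c(P)$ for all $P$ and $i$.
\item $\alpha_i\ge1$ for all $i$, and $\sum_i 1/(1+\alpha_i)\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume the second statement. Let every party claim an arbitrary profile $P^j$, with $c_j=c(P^j)$ and $x_j\in RC(P^j)$. Run Procedure~\ref{proc:draft} in nondecreasing order of $(1+\alpha_j)c_j$, and play the draft. Then
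\[
|Y_j|\le\sum_{k<j}c_k\le(1+\alpha_j)c_j\sum_{k<j}\frac1{1+\alpha_k}\le(1+\alpha_j)c_j\Bigl(1-\frac1{1+\alpha_j}\Bigr)=\alpha_jc_j .
\]
Since also $c_j\le\alpha_jc_j$, Lemmas~\ref{lem:draft}(c) and~\ref{lem:secure} give the first statement.

Conversely, assume the first statement, and suppose that $\alpha_i<1$. Let party $i$ rank $a$ first and $x$ second, and let all others rank $x$ first and $a$ last. Then $c(P)=1$, so the result must be $a$. The others concede $m-1$, which is too much for large $m$.

Suppose next that $\sum_i1/(1+\alpha_i)>1$. For a suitable $m$ there are positive integers $d_i<m/(1+\alpha_i)$ with sum $m$. Partition $O$ into sets $D_i$ of these sizes. By Lemma~\ref{lem:lower}, some party $i$ concedes at least $m-d_i>\alpha_id_i\ge\alpha_i\,c(Q^i)$ at $Q^i$, a contradiction.
\end{proof}

The construction also accommodates outcomes of unequal importance, and a disagreement outcome that need not be ranked last.

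\begin{corollary}
Fix an outcome $d$ and a nonnegative additive weight $\mu$ on $O$. Let $c_{\mu,d}(P)$ be the minimum of $\max_i\mu(U_i(x,P))$ over the outcomes $x$ that dominate $d$. There is a protocol $\Gamma$ whose result is always Pareto optimal, dominates $d$, and satisfies $\mu(U_i(\Gamma(P),P))\le(n-1)\,c_{\mu,d}(P)$ for all $i$.
\end{corollary}
\begin{proof}
Let every party claim a profile $P^j$, let $x_j$ attain $c_{\mu,d}(P^j)$, and run Procedure~\ref{proc:draft} in nondecreasing order of these values. Each set $U_l(x_k,P^k)$ omits $d$ and has weight at most $c_{\mu,d}(P^k)$. By Lemma~\ref{lem:draft}(c), a party $i$ who claims the true profile secures a result $y$ with $y\succeq_i d$ and $\mu(U_i(y,P))\le(n-1)c_{\mu,d}(P)$. Such outcomes form a top segment of her order, so Lemmas~\ref{lem:secure} and~\ref{lem:open} apply.
\end{proof}

\subsection{Short Negotiations}
Announcing a profile is impractical when $m$ is large. We now attain the bound of Theorem~\ref{thm:main} without announcing any order, or even any set of outcomes. We use the following subroutine, which is essentially known~\cite{karchmer,kozachinskiy}.

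\begin{lemma}\label{lem:select}
Let $t_1,\dots,t_n$ be nonnegative integer budgets with sum at most $m-1$. There is a \emph{selection} protocol of length $O(n\log^2m)$ in which each party $i$ can avoid any given set of at most $t_i$ outcomes, whatever the others do. For $n=2$ there is one of length $O(\log m)$.
\end{lemma}
\begin{proof}
Maintain a set $Z$, initially $O$, and budgets with sum less than $|Z|$. Split $Z$ into two nearly equal parts, and let each party divide her budget between them in integers. In some part the budgets sum to less than its size, and we continue with that part. A party who wishes to avoid $V$ can keep her budget at least $|V\cap Z|$. When $|Z|=1$ all budgets are zero, so the remaining outcome is not in $V$.

For $n=2$ we use the existence of sorting networks of depth $O(\log m)$~\cite{aks}. One output of such a network gives a formula of depth $O(\log m)$, with binary AND and OR gates and unnegated variables indexed by $O$, which is true exactly when at least $m-t_1$ variables are true. View it as a protocol in which party $1$ owns the OR gates and party $2$ owns the AND gates. To avoid $V$, party $1$ makes exactly the variables outside $V$ true, and keeps the play on true subformulas. To avoid $V$, party $2$ makes exactly the variables in $V$ true, and keeps the play on false subformulas. She can do so because $t_2<m-t_1$.
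\end{proof}

In the next protocol the parties build the draft themselves, one amendment at a time. A claimant may block an amendment, and the blocked draft is then stored as one of her threats. Once she has $n$ threats, her proposal is put up for ratification.

\begin{protocol}[\textsc{Amendment Protocol}]\label{prot:short}
The protocol is $\Delta=\Delta_0^+$, where $\Delta_0$ is as follows. Each party $i$ in turn either passes or claims a pair $(x_i,c_i)\in O\times\{0,\dots,v\}$. Renumber the parties so that the claimants are $1,\dots,q$ and $c_1\le\dots\le c_q$. Each claimant $k$ has a list $S_k$ of protocols, initially empty, and she is \textit{settled} while it has $n$ entries. Start with any outcome as the draft $g$, and with $j=1$. While $j\le n$, perform the following round.
\begin{enumerate}
\item Select an outcome $u$ by Lemma~\ref{lem:select}. Each claimant $k<j$ has budget $c_k$. If $j\le q$, party $j$ has budget $m-1-\sum_{k<j}c_k$. If $j>q$, every passing party $i$ has budget $v_i$. All other budgets are zero. Let $h=g\vee_j u$.
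\item The unsettled claimants $k<j$ are asked in increasing order whether they object, until one does.
\item If nobody objects, set $g\leftarrow h$ and $j\leftarrow j+1$.
\item If $k$ objects, append $h$ to $S_k$. If $S_k$ now has $n$ entries $s_1,\dots,s_n$, set $g\leftarrow\Rat(x_k;s_1,\dots,s_n)$, set $j\leftarrow k+1$, and empty all lists $S_r$ with $r>k$.
\end{enumerate}
When $j=n+1$, the draft $g$ is played.
\end{protocol}

The budgets are admissible because $c_k\le v\le v_k$.

\begin{theorem}\label{thm:short}
The protocol $\Delta$ has length $O(n^32^n\log^2m)$. At every profile $P$ its result is Pareto optimal, and every party concedes at most $B(c(P))$ outcomes. For $n=2$, it has length $O(\log m)$ and its result is always in $RC(P)$. Any protocol whose result is always in $RC(P)$ has length at least $\log_2m$.
\end{theorem}
\begin{proof}
We first bound the length. Whenever a claimant becomes settled, the $0/1$ vector that indicates the settled claimants increases lexicographically. This happens fewer than $2^n$ times. Between two such events, each round increases $j$ or lengthens a list, so there are at most $n+n^2$ rounds. A round costs $O(n\log^2m)$ bits, and increases the largest depth of the draft and the stored protocols, which are binary trees, by at most $n+1$. The opening offer and the claims cost $O(n\log m)$ bits. This gives the general bound. For $n=2$ there are $O(1)$ rounds of $O(\log m)$ bits each. For the lower bound, every outcome is the only $RC$ outcome when all parties rank it first, so there must be at least $m$ leaves.

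By Lemmas~\ref{lem:secure} and~\ref{lem:open}, it remains to show that each party can secure $B(c)$ in $\Delta_0$, where $c=c(P)$. For $n=2$ this gives an $RC$ outcome, since $B(c)\le c$.

Suppose that a party $i$ passes, and avoids a set $V$ with $|V|\le v_i$ in every selection with $j>q$. After the last settlement, or at the start if there is none, we have $j\le q+1$. From then on the draft changes only in step 3. So the final draft begins with one option for each passing party, and none of these is in $V$. By taking her own option if it is reached, she avoids $V$. By~\eqref{eq:B}, this handles the case $c>v$.

Now let $c\le v$. The party claims $(x,c)$ with $x\in RC(P)$. Let $k$ be her number, and let $A$ be the set of outcomes at which she concedes at most $(n-1)c$. Note that $x\in A$. She plays as follows.
\begin{itemize}
\item If $j=k$, she uses her whole budget to avoid her worst outcomes. Her concession at $u$ is then at most $\sum_{r<k}c_r\le(n-1)c$, so $u\in A$.
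\item If $j>k$ and she is unsettled, she avoids $U_l(x,P)$ for $l=|S_k|+1$, and objects exactly when $h(P)\notin A$.
\item If $j>k$ and she is settled, she avoids $U_j(x,P)$.
\end{itemize}
Let $W=\{x\}$ while she is settled, and $W=A$ otherwise. We claim that between rounds:
\begin{enumerate}
\item[(i)] if $s$ is the $l$-th entry of $S_k$, then $x\succeq_l s(P)$;
\item[(ii)] if $j>k$, then the results at $P$ of $g$ and of all entries of the lists $S_r$, $r>k$, are in $W$.
\end{enumerate}
By the rules of the protocol, all lists $S_r$ with $r\ge j$ are empty between rounds. So both claims are vacuous while $j\le k$. From such a state, $j$ can exceed $k$ only through step 3 with $j=k$. The new draft then satisfies $g(P)\succeq_k u\in A$, and both claims hold. Consider now a round that starts with $j>k$. There are three cases.

\textit{An earlier claimant objects.} Either only her list changes, or she becomes settled and $j$ drops to at most $k$. Both claims are preserved.

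\textit{Party $k$ objects.} Then $h(P)\notin A$ while $g(P)\in A$, so $h(P)=u$. She avoided $U_l(x,P)$, where $l$ is the position of the new entry, so (i) is preserved. If she becomes settled, the new draft has result $x$ by (i) and Lemma~\ref{lem:rat}, and the later lists are emptied. So (ii) is preserved as well.

\textit{None of the claimants $1,\dots,k$ objects.} Then $h(P)\in W$. Indeed, if $k$ is unsettled, she was asked and did not object. If she is settled, then $g(P)=x\succeq_j u$. So (ii) survives when $h$ becomes the draft or enters a later list. Suppose that a later claimant $r$ becomes settled, with list $s_1,\dots,s_n$. By Lemma~\ref{lem:rat}, the new result is either some $s_l(P)\in W$, or it is $x_r$ and $x_r\succeq_l s_l(P)$ for all $l$. In the latter case, if $W=A$ then taking $l=k$ gives $x_r\in A$. If $W=\{x\}$ then $x_r$ dominates the Pareto optimal outcome $x$, so $x_r=x$. Thus (ii) is preserved, and (i) is unaffected.

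At the end $j=n+1>k$, so $g(P)\in A$. By~\eqref{eq:B}, party $k$ secures $B(c)$.
\end{proof}

\section{No Information}
A party who knows only her own order cannot make an informed claim. Following~\cite{erlich}, we ask what she can guarantee against arbitrary behavior of the others. In both protocols she is protected exactly as in voting by veto.

\begin{theorem}\label{thm:maxmin}
In $\Pi$ and in $\Delta$, each party $i$ can avoid any given set of $v_i$ outcomes, without knowing the other preferences and whatever the others do. Her maxmin concession is exactly $m-1-v_i$. No protocol gives one party a smaller maxmin concession for all of her orders while keeping these guarantees for the other parties.
\end{theorem}
\begin{proof}
She refuses the opening offer if asked, and then passes. The strategies for a passing party in the proofs of Theorems~\ref{thm:main} and~\ref{thm:short} work for any set of at most $v_i$ outcomes, and depend only on that set. Applied to her $v_i$ worst outcomes, they give a concession of at most $m-1-v_i$.

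The converse is the usual counting argument for vetoes~\cite{moulin}. In any protocol in which each party $k\ne i$ can avoid any $v_k$ outcomes, these parties can together exclude the $\sum_{k\ne i}v_k=m-1-v_i$ best outcomes of party $i$.
\end{proof}

For $n=2$, $v_1=\lceil m/2\rceil-1$ and $v_2=\lfloor m/2\rfloor$, these are the maxmin values found in~\cite{erlich}. So $\Delta$ has the $RC$ property and the maxmin values of alternating offers and vetoes, with only $O(\log m)$ bits.

\section{Conclusion}
We determined how closely finite deterministic protocols of perfect information can approach the Rational Compromise under strict preferences. The optimal factor is $n-1$, and it is compatible with Pareto optimality and with optimal maxmin guarantees. For a fixed number of parties, one protocol attains it while being exact at almost all profiles, and another attains it with polylogarithmic communication.

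Several questions remain. We have not shown that a single protocol can be both short and almost always exact, and we do not know whether the factor $n-1$ can be attained with length polynomial in both $n$ and $\log m$. Our proofs give each party an explicit strategy that secures her bound, but they do not give an efficient algorithm for computing a full SPE. It would also be interesting to find the optimal factor for other ordinal rules, such as the one that minimizes the sum of the concessions.

\section{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:random}]
Generate a uniformly random profile by drawing independent uniform points $\xi(o)\in[0,1]^n$, $o\in O$, where party $i$ prefers a larger coordinate $\xi_i$. We identify outcomes with their points. Let $\lambda=\ln m$, $\delta=m^{-0.7}$ and $\eta=m^{-0.1}$. Let $e$ and $e'$ be the worst outcomes of parties $1$ and $2$. The following hold with probability tending to $1$.
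\begin{enumerate}
\item[(E1)] Every open axis-parallel box in the cube with volume at least $\lambda^2/m$ contains an outcome.
\item[(E2)] Any two outcomes differ by at least $\delta$ in one of the first three coordinates.
\item[(E3)] Every outcome has at least two of its first three coordinates in $[2\delta,1-2\delta]$.
\item[(E4)] $\xi_2(e)$, $\xi_3(e)$ and $\xi_3(e')$ are at least $\eta$.
\end{enumerate}
Indeed, for large $m$ every box in (E1) contains a box of at least half its volume with corners on the grid of mesh $m^{-2}$. There are at most $(m^2+1)^{2n}$ such grid boxes, and each is empty with probability at most $\exp(-\lambda^2/2)$. By union bounds, the other three properties fail with probabilities $O(m^2\delta^3)$, $O(m\delta^2)$ and $O(\eta)$.

\medskip
\noindent\textit{Conditions (R1) and (R3).}
Let $\rho=m^{-1/n}$. By Chebyshev's inequality, with probability tending to $1$, for every $i$ at most $2\lambda\rho m$ outcomes have $\xi_i>1-\lambda\rho$, and more than $2n\lambda\rho m$ outcomes have $\xi_i>1-3n\lambda\rho$. By (E1), some outcome lies in $(1-\lambda\rho,1)^n$. Hence $c=c(P)\le2\lambda\rho m=o(m)$, which gives (R1). It also follows that party $i$ concedes more than $nc$ at every outcome with $\xi_i\le1-3n\lambda\rho$.

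Every outcome $y$ as in (R3) therefore lies in $(1-3n\lambda\rho,1]^n$. The expected number of outcomes in this box that have a coordinate above $1-\rho/\lambda^n$ is at most $mn(\rho/\lambda^n)(3n\lambda\rho)^{n-1}=O(1/\lambda)$. So with probability tending to $1$ there are none. For every $i$, consider the box given by $\xi_i<1/2$ and $\xi_l>1-\rho/\lambda^n$ for all $l\ne i$. Its volume is $m^{-1+1/n}/(2\lambda^{n(n-1)})$, so it contains an outcome by (E1). This outcome is as required in (R3).

\medskip
\noindent\textit{Condition (R2).}
We use only coordinates $1,2,3$. Think of the results at $P$ of two protocols as a pair of outcomes, held in two slots. If $u$ lies strictly between the two members in coordinate $i$, then adding the option $(i,u)$ to both protocols replaces the lower member by $u$ and keeps the higher one. We call this a replacement \textit{through} $i$. We must get from any pair $(a,b)$ with $a\ne b$ to $(o,e)$.

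Whenever an outcome is specified below by inequalities, these define, together with the requirement of lying between the two members, a box of volume $\Omega(\delta\eta)=\Omega(m^{-0.8})$. Such an outcome exists by (E1). Call an outcome \textit{middle} if its three coordinates are in $(1/3,2/3)$. Call a slot \textit{free} if its member has a coordinate below $1/4$ and the other member is middle.

\textit{Step 1: some slot can be made free.} By (E2), the members differ by at least $\delta$ in some coordinate. Replace the lower one so that they differ by at least $1/4$ in another coordinate $i$. Now let $a$ be the higher member in coordinate $i$, and let $b$ be the lower one. By (E3) there is a coordinate $p\ne i$ with $\xi_p(a)\le1-2\delta$. Let $r$ be the third coordinate. Replace $b$ through $i$ by $b'$ with $\xi_p(b')>1-\delta$ and $\xi_r(b')<1/4$. Replace $a$ through $p$ by $a'$ with $\xi_r(a')>3/4$ and $\xi_i(a')<1/4$. Replace $b'$ through $r$ by a middle outcome. The slot of $a'$ is now free.

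\textit{Step 2: if $\eta\le\xi_l(w)<\xi_l(u)$, then we can put $u$ in a free slot and $w$ in the other slot.} By (E3) there is a coordinate $i\ne l$ with $\xi_i(u)\in[2\delta,1-2\delta]$. Let $r$ be the third coordinate, and let $z$ be the middle member. If the member of the free slot does not have $\xi_l<1/4$, replace it by an outcome that does, through a coordinate in which it is below $1/4$. Then replace it through $l$ by $u'$ with $\xi_i(u')<\delta$ and $\xi_r(u')>3/4$. Replace $z$ through $r$ by $w'$ with $\xi_i(w')>1-\delta$ and $\xi_l(w')<\eta$. Finally, replace $u'$ by $u$ through $i$, and $w'$ by $w$ through $l$.

Applying Step 2 with a middle outcome $u$ and with $\eta<\xi_1(w)<1/4$ makes the other slot free. So any $u$ and $w$ as in Step 2 can be reached in either order.

\textit{Step 3: reaching $(o,e)$.} If $o\succ_2e$, apply Step 2 with $l=2$, which is possible by (E4). Otherwise $e\succ_2o\succeq_2e'$. By (E4), Step 2 with $l=3$ reaches $(e',e)$. If $o\ne e'$, replace $e'$ by $o$ through coordinate $2$.
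\end{proof}

\end{document}
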